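\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\mathrm{e}}
\def\ii{\mathbf{i}}
\def\eps{\varepsilon}
\def\smin{\sigma_{\min}}
\def\K{\mathcal{K}}
\def\Hs{\mathcal{H}}
\renewcommand{\Re}{\mathrm{Re}\,}

\title{Kreiss Constants of Complex Gaussian Matrices\\and the Rays That Detect Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an $n\times n$ matrix of independent centered complex Gaussian entries of variance $1/n$. For any deterministic stability margin $\eta\ge0$ tending to zero as $n\to\infty$, we find the leading-order asymptotics, in probability, of the discrete-time Kreiss constant of $(1-\eta)G/\rho(G)$ and the continuous-time Kreiss constant of $G-(\alpha(G)+\eta)I$. For $\eta=0$ they are $(n/\log n)^{1/4}$ and $(2n/\log n)^{1/4}$. For $\eta\gg\sqrt{\log n/n}$ both are $(8\eta)^{-1/2}$, and an explicit algebraic function describes the transition. In discrete time we also measure the sets of angles at which Mitchell's globality certificate vanishes. When $\eta=0$, every ray from the origin asymptotically attains half of the Kreiss constant, and a typical ray attains no more. For fixed $1<t<2$, the rays attaining a fraction $1/t$ of it then have measure $n^{-\beta(t)/2+o(1)}$, where $\beta(t)=t((4-t^2)/3)^{3/2}$.
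\end{abstract}

\medskip\noindent
\textbf{Notation:} We write $\|\cdot\|$ for the spectral norm, $\smin$ for the smallest singular value, $\rho$ and $\alpha$ for the spectral radius and abscissa, and $\mu$ for Lebesgue measure on the circle of angles. The entries of $G\in\C^{n\times n}$ are independent, centered, circularly symmetric complex Gaussians of variance $1/n$ (the complex Ginibre ensemble), and $R(z)=(zI-G)^{-1}$. Limits of random quantities are in probability as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{Introduction}
We first recall how Kreiss constants are computed by sweeping the plane with rays, and what is known about resolvents of random matrices. We then state our question and its answer.

\subsection{Kreiss constants and radial level-set tests}
If $\rho(A)\le1$, the discrete-time Kreiss constant of $A\in\C^{n\times n}$ is given by
\[
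\K(A)^{-1}=\inf_{r>1,\,\theta}h(r,\theta),\qquad h(r,\theta)=\frac{\smin(r\e^{\ii\theta}I-A)}{r-1}.
\]
If $\alpha(A)\le0$, the continuous-time constant is given by $\K(A)^{-1}=\inf_{\Re z>0}\smin(zI-A)/\Re z$. By the Kreiss Matrix Theorem, the respective transient peaks $\sup_k\|A^k\|$ and $\sup_{t\ge0}\|\e^{tA}\|$ lie between $\K(A)$ and $\e n\K(A)$ \cite[Chapter~18]{TE}.

Mitchell gave globally convergent algorithms for both constants \cite{Mit20}, and later much faster ones based on interpolation \cite{Mit21}. The latter use a certificate function $h_\gamma(\theta)$, which for $\gamma<1$ vanishes exactly when $h(r,\theta)\le\gamma$ for some $r>1$. Their reliability rests on the set
\[
\Hs(\gamma)=\mathrm{int}\,\{\theta: h(r,\theta)\le\gamma\text{ for some }r>1\}
\]
having positive measure whenever $\gamma>\K(A)^{-1}$. No estimate of this measure is given there. Two of the test problems in \cite{Mit21} are random complex matrices scaled to spectral radius $0.999$. Their Kreiss constants are small, $1.76$ for $n=50$ and $2.36$ for $n=100$, yet they required more certificate evaluations than any of the other problems.

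\subsection{The resolvent of a random matrix}
Haagerup, Kemp, and Speicher \cite{HKS} showed that the resolvent norm of the circular operator, the large-$n$ limit of $G$, behaves like $\sqrt{27/32}\,(|z|-1)^{-3/2}$ as $|z|\downarrow1$. Pseudospectra of $G$ at a fixed distance from the unit disk are studied in \cite{CGT}. This behavior predicts a Kreiss constant of about $(8\eta)^{-1/2}$ at spectral radius $1-\eta$. For $\eta=0.001$ the prediction is $11.2$, far above the observed values.

The limit misses effects at distance $\sqrt{\log n/n}$ from the unit circle, where the extreme eigenvalues lie \cite{Rid,CESXa}. At that distance, Cipolloni, Erd\H{o}s, Schr\"oder, and Xu \cite{CESXb} bounded the probability that $\smin(zI-G)$ is far below its typical size. Such events are decorrelated for different $z$ by Dyson Brownian motion in \cite{CEXa,CEXb}. The laws of eigenvalue condition numbers were found in \cite{BD,Fyo}. They suggest a condition number of order $(n/\log n)^{1/4}$ for an extreme eigenvalue (see also \cite{Dyn}), and hence a lower bound of that order for the Kreiss constant when $\eta=0$. To determine the Kreiss constant, however, we need the exact exponent for deviations of $\smin(zI-G)$ by a \emph{constant factor}, and we need to know which of these deviations occur somewhere around the circle.

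\subsection{Motivation and contribution of the paper}
The experiments of \cite{Mit21} raise a question that appears not to have been considered: \emph{what is the Kreiss constant of a barely stable random matrix, and what proportion of the rays detect it?} Both parts are answered by the function
\[
\beta(t)=t\Bigl(\frac{4-t^2}{3}\Bigr)^{3/2},\qquad 1\le t\le2,
\]
which decreases strictly from $1$ to $0$. Let $\eta=\eta_n\in[0,1)$ be deterministic with $\eta\to0$, and set
\begin{align}
A&=(1-\eta)G/\rho(G), & \nu&=\sqrt{(\log n)/n} &&\text{(discrete time)},\label{eq:disc}\\
A&=G-(\alpha(G)+\eta)I, & \nu&=\sqrt{(\log n)/(2n)} &&\text{(continuous time)}.\label{eq:cont}
\end{align}
In either case, let $\delta=\nu+2\eta$ and $\kappa_n=(\nu/\delta)^2\in(0,1]$.

\begin{theorem}\label{thm:kreiss}
For both \eqref{eq:disc} and \eqref{eq:cont},
\begin{equation}\label{eq:main}
\K(A)=\frac{1+o(1)}{\beta^{-1}(\kappa_n)\sqrt{\delta}}
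\end{equation}
in probability. In particular, $\K(A)\sim\nu^{-1/2}$ if $\eta=o(\nu)$, and $\K(A)\sim(8\eta)^{-1/2}$ if $\nu=o(\eta)$.
\end{theorem}

\begin{theorem}\label{thm:angles}
For \eqref{eq:disc}, suppose that $\kappa_n\to\kappa$ and let $t_\star=\beta^{-1}(\kappa)$. Fix $t>0$ and let $\gamma=t\sqrt\delta$. Then the following hold w.h.p.:
\begin{enumerate}[label=\roman*.]
\item if $t<t_\star$, then $\Hs(\gamma)$ is empty;
\item if $t_\star<t<2$, then $\mu(\Hs(\gamma))=n^{-\beta(t)/(2\kappa)+o(1)}$, and $\Hs(\gamma)$ has at least $n^{1/2-\beta(t)/(2\kappa)-o(1)}$ connected components;
\item if $t>2$, then $\Hs(\gamma)$ is the whole circle.
\end{enumerate}
\end{theorem}

Thus a typical ray attains the fraction $t_\star/2$ of $\K(A)$, which is one half when $\eta=0$. For the two test problems above, the leading term of \eqref{eq:main} is $1.71$ and $1.92$. This is only a rough check, since those are single samples and we prove no rate of convergence.

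In \S\ref{sec:one} we estimate the singular values of $zI-G$ at one point $z$. In \S\ref{sec:many} we treat many points at once, by probing the resolvent with random vectors and using negative association of the eigenvalues. The discrete-time results are proved in \S\ref{sec:disc} and adapted to continuous time in \S\ref{sec:cont}. We close with some remarks in \S\ref{sec:end}.

\section{Singular values at a single point}\label{sec:one}
In this section and the next, $\delta\to0$ is any positive sequence with
\[
L:=n\delta^2\ge\tfrac12\log n .
\]
In particular, $\log(1/\delta)\le L$ for large $n$. Let $d(z)=(|z|^2-1)/\delta$, and write the squared singular values of $zI-G$ as $\delta^3s_1(z)\le\dots\le\delta^3s_n(z)$. Their law depends only on $|z|$, because $\e^{\ii\theta}G$ has the same law as $G$. We call a sequence of events \emph{negligible} if its probability is $O(\e^{-CL})$ for every $C$.

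\subsection{Known facts about the Ginibre ensemble}
\begin{enumerate}[label=(G\arabic*)]
\item The eigenvalues $\lambda_j$ of $G$ form a determinantal process whose kernel is an orthogonal projection of rank $n$, with intensity $\omega(\lambda)=\frac n\pi\e^{-n|\lambda|^2}\sum_{k<n}(n|\lambda|^2)^k/k!$ \cite{HKPV}. Hence $\omega\le n/\pi$, and
\begin{equation}\label{eq:intensity}
\omega(\lambda)\le\tfrac n\pi\e^{-n(v-\log(1+v))}\qquad\text{if }|\lambda|^2=1+v\ge1.
\end{equation}
A set $B$ contains two or more eigenvalues with probability at most $(\int_B\omega)^2$. For bounded $f\ge-1$ we have $\E\prod_j(1+f(\lambda_j))\le\exp\int f\omega$, since the left side is $\det(I+M)$ for a Hermitian $M\succeq-I$ of trace $\int f\omega$.

\item Such a process is negatively associated: bounded increasing functions of its restrictions to two disjoint Borel sets have nonpositive covariance \cite{Lyo}; see also \cite{Gho}.

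\item $G$ is unitarily similar to an upper triangular $T$ with the $\lambda_j$ on its diagonal in random order. The entries above the diagonal are independent complex Gaussians of variance $1/n$, independent of the diagonal \cite[Chapter~6]{HKPV}.

\item $\rho(G)=1+(\frac12+o(1))\sqrt{(\log n)/n}$ \cite{Rid}, and $\alpha(G)=1+(\frac12+o(1))\sqrt{(\log n)/(2n)}$ \cite{CESXa}.

\item Let $a=n|z|^2$ and $\phi_k(x)=(-\partial_a)^k[\e^{-a-x}I_0(2\sqrt{ax})]$, where $I_0$ is the modified Bessel function. The squared singular values $x_i=L\delta s_i(z)$ of $\sqrt n(zI-G)$ have joint density proportional to $\det[x_i^k]\det[\phi_k(x_i)]$, $0\le k<n$ \cite[eq.~(55) and Lemma~3]{DF}.
\end{enumerate}

To use (G5), write $y=\xi/(1+\xi)$ and define polynomials $P_k$, of degree $k$, by the first of the identities
\begin{equation}\label{eq:gen}
\sum_{k\ge0}P_k(x)y^k=\frac{\e^{ay-\xi x}}{1-y},\qquad
\int_0^\infty\e^{-\xi x}\phi_k(x)\,dx=y^k(1-y)\e^{-ay}.
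\end{equation}
The second follows by integrating the series for $I_0$ and differentiating in $a$. Together they show that $\int P_j\phi_k$ is $1$ if $j=k$ and $0$ otherwise. So the $x_i$ have mean density $\sum_{k<n}P_k(x)\phi_k(x)$, and Andr\'eief's identity gives
\begin{equation}\label{eq:andreief}
\E\prod_if(x_i)=\det\Bigl[\int fP_j\phi_k\Bigr]_{0\le j,k<n}.
\end{equation}

\subsection{The rate function}
For $d>0$, let $s_*(d)=4d^3/27$ and consider
\[
\psi(b)=db-\tfrac12b^2+s/b,\qquad b>0.
\]
Its critical points solve $b^2(d-b)=s$. For $s<s_*(d)$ there is exactly one, $q$, with $q>2d/3$, and it maximizes $\psi$ if $s<0$. Put $\Psi(s)=\psi(q)$, so that $\Psi(0)=d^2/2$ and $\Psi'=1/q$. The function $\Psi$ is analytic on $(-\infty,s_*(d))$ and continuous up to $s_*(d)$, where $\Psi''$ blows up.

For $0<s<s_*(d)$ there is one more critical point $p\in(0,2d/3)$, which increases with $s$. With $S=p+q$, we have $d=S-pq/S$ and $s=p^2q^2/S$. Since $\psi(b)=2db-\frac32b^2$ at critical points,
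\begin{equation}\label{eq:J}
J(d,s):=\psi(q)-\psi(p)=\frac{(q-p)^3}{2S},\qquad \partial_dJ=q-p,\qquad\partial_sJ=\frac1q-\frac1p .
\end{equation}
Extend $J$ continuously by $J(d,0)=d^2/2$ and by $J=0$ for $s\ge s_*(d)$. The function $\beta$ arises from $J$ as follows.

\begin{lemma}\label{lem:var}
For $1\le t<2$, the function $j_t(d)=J(d,t^2(d-1)^2/4)$ on $[1,\infty)$ has the unique minimizer $d_t=(2t^2+1)/3$, and $j_t(d_t)=\beta(t)/2$.
\end{lemma}
\begin{proof}
As $s_*(d)-(d-1)^2=(d-3)^2(4d-3)/27$, the curve $s=t^2(d-1)^2/4$, $d>1$, lies in $0<s<s_*(d)$. By \eqref{eq:J},
\[
j_t'(d)=(q-p)\Bigl(1-\frac{t\sqrt s}{pq}\Bigr)=(q-p)\Bigl(1-\frac t{\sqrt S}\Bigr).
\]
Now $S$ is the root of $S(S-d)^2=s$ that exceeds $d$, so it increases strictly from $1$ to $\infty$ along the curve. The minimum is therefore at $S=t^2$. There $2(t^2-d)=d-1$, $pq=t^2(t^2-1)/3$, and $(q-p)^2=t^2(4-t^2)/3$. Substituting into \eqref{eq:J} gives the value.
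\end{proof}

\subsection{The lower tail of the smallest singular value}
We begin with a bound that holds for all $n$ and all small $\delta$, with no lower restriction on $L=n\delta^2$.

\begin{lemma}\label{lem:tail}
For each compact subset of $\{(d,s):0<s<s_*(d)\}$ there is a constant $C$ such that, for $(d,s)$ in this subset, $\delta\le1/C$, $d(z)=d$, and $0<\sigma\le s$,
\[
\P(s_1(z)\le\sigma)\le C\sigma L\log(1/\delta)\,\e^{-L(J(d,s)-C\delta)}.
\]
\end{lemma}
\begin{proof}
Let $x=L\delta\sigma$, let $p,q$ be the critical points for $(d,\sigma)$, and put $r=1-q\delta$. Then
\[
\phi_k(x)=\e^{-a-x}\!\oint_{|b|=p\delta}\!(1-b)^k\e^{ab+x/b}\frac{db}{2\pi\ii b},\qquad
P_k(x)=\e^{a+x}\!\oint_{|y|=r}\!\frac{\e^{-a(1-y)-x/(1-y)}}{(1-y)y^k}\frac{dy}{2\pi\ii y}.
\]
On the first circle, $\log|(1-b)^k\e^{ab+x/b}|$ is a concave function of $c=\cos\arg b$. For $k<n$, its derivative at $c=1$ is
\[
p\delta\Bigl(a+\frac x{(p\delta)^2}-\frac k{(1-p\delta)^2}\Bigr)\ge Lp\,(2d-3p-O(\delta))>0.
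\]
On the second circle, with $c=\cos\arg y$, we have $\Re\frac1{1-y}=\frac12+\frac{1-r^2}{2(1-2rc+r^2)}$. So the real part of the exponent is also concave in $c$, and its derivative at $c=1$ is
\[
r\Bigl(a-\frac{x(1+r)}{(q\delta)^3}\Bigr)\ge rn\,\frac{3q-2d}q>0 .
\]
Both functions are thus largest at $c=1$. The mean of $|1-y|^{-1}$ on the second circle is $O(\log(1/\delta))$, and so
\[
|P_k(x)\phi_k(x)|\le C\log(1/\delta)\Bigl(\frac{1-p\delta}{1-q\delta}\Bigr)^k\exp\Bigl(a\delta(p-q)+L\sigma\Bigl(\frac1p-\frac1q\Bigr)\Bigr).
\]
For bounded $b>0$ we have $n\log(1-b\delta)+a\delta b+L\sigma/b=L(\psi(b)+O(\delta))$, and $q-p$ is bounded below. Summing the geometric series bounds the mean density at $x$ by $C\delta^{-1}\log(1/\delta)\e^{-L(J(d,\sigma)-C\delta)}$. As $J$ decreases in its second argument, integrating over $[0,L\delta\sigma]$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
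Uniformly for $(d(\zeta),s)$ in compact subsets of $(0,\infty)\times[0,\infty)$,
\[
\P\Bigl(\min_{|z-\zeta|\le\delta/L}s_1(z)\le s\Bigr)\le\e^{-L(J(d(\zeta),s)-o(1))}.
\]
\end{theorem}
\begin{proof}
Passing to a subsequence, we may assume that $(d(\zeta),s)\to(d,s_0)$ with $J(d,s_0)>0$. Fix $s'\in(s_0,s_*(d))$, and let $B$ be the closed disk of radius $2\delta/L$ about $\zeta$, on which $d(z)=d+o(1)$. By \eqref{eq:intensity}, $B$ contains an eigenvalue with probability at most $\e^{-L(d^2/2-o(1))}$, and $d^2/2\ge J(d,s_0)$.

If $B$ contains no eigenvalue, then $u(z)=\log^+(s'/s_1(z))$ is subharmonic on $B$, because $\log\|R(z)\|$ is. The event in the statement then forces the mean of $u$ over $B$ to be at least $\frac14\log(s'/s)$. On the other hand, Lemma~\ref{lem:tail} gives
\[
\E u(z)=\int_0^{s'}\P(s_1(z)\le\sigma)\,\frac{d\sigma}\sigma\le\e^{-L(J(d,s')-o(1))},\qquad z\in B.
\]
Apply Markov's inequality and let $s'\downarrow s_0$.
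\end{proof}

\begin{lemma}\label{lem:far}
There is a constant $M$ such that, w.h.p., $\smin(zI-G)\ge3\sqrt\delta\,(|z|-1)$ for all $z$ with $d(z)\ge M$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $(d,s)=(1,\frac19)$ and with $v=|z|^2-1$ in place of $\delta$. There are $c,v_0>0$ such that, for $M\ge36$ large enough and $M\delta\le v\le v_0$,
\[
\P\bigl(\smin(zI-G)\le v^{3/2}/3\bigr)\le Cnv^2\log(1/v)\,\e^{-cnv^2}\le n^{-3}.
\]
This annulus has a $1/n$-net of $O(n^2)$ points, $\smin(zI-G)$ is $1$-Lipschitz in $z$, and $v^{3/2}\ge n^{-3/4}$. So w.h.p.\ $\smin(zI-G)\ge v^{3/2}/4\ge3\sqrt\delta(|z|-1)$ throughout the annulus. Beyond it there are w.h.p.\ no eigenvalues, and the maximum principle bounds $\|zR(z)\|$ by a constant.
\end{proof}

\subsection{The remaining singular values}
We control the other singular values through $D(U)=\prod_i(x_i+U)$. Set
\begin{equation}\label{eq:F}
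F_k(V)=\int_0^\infty\frac{\phi_k(x)}{x+V}\,dx=\int_0^\infty\e^{-V\xi}y^k(1-y)\e^{-ay}\,d\xi,\qquad V>0.
\end{equation}
Identities of the following kind are known for polynomial ensembles \cite{DF,ASW}; we include a short proof.

\begin{lemma}\label{lem:ratio}
For $U\ge0$ and $V>0$, and for distinct positive $U_1,\dots,U_m,V_1,\dots,V_m$,
\begin{gather}
\E\frac{D(U)}{D(V)}=1+(U-V)\sum_{k<n}P_k(-U)F_k(V),\label{eq:one}\\
\E\prod_{i=1}^m\frac{D(U_i)}{D(V_i)}=\det\Bigl[\frac{\E[D(U_i)/D(V_j)]}{U_i-V_j}\Bigr]\Big/\det\Bigl[\frac1{U_i-V_j}\Bigr].\label{eq:multi}
\end{gather}
\end{lemma}
\begin{proof}
Let $f(x)=\prod_i(x+U_i)/(x+V_i)$ and $C=[1/(U_i-V_j)]$. For $\deg P<n$, write $fP=QP+\sum_jc_j/(x+V_j)$, where $QP$ is the polynomial part. The map $Q$ preserves leading terms, so $\det Q=1$. Evaluating at the points $-U_i$ gives $Cc=[(QP)(-U_i)]_i$. By \eqref{eq:andreief}, the expectation is the determinant of the map $P\mapsto QP+\sum_jc_jH_j$, where $H_j=\sum_{k<n}F_k(V_j)P_k$. This determinant equals $\det(I+C^{-1}[H_j(-U_i)])$. The case $m=1$ is \eqref{eq:one}, and \eqref{eq:multi} follows.
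\end{proof}

\begin{theorem}\label{thm:bulk}
Fix $d>0$ and let $d(z)=d$.
\begin{enumerate}[label=\roman*.]
\item For fixed $s>s_*(d)$, the event $s_1(z)\ge s$ is negligible.
\item For fixed $0<\sigma<s\le s_*(d)$ and $\eps>0$, the following event is negligible:
\[
s_1(z)\ge s\quad\text{and}\quad\prod_i(1-\sigma/s_i(z))^{-1}>\e^{L(\Psi(\sigma)-\Psi(0)+\eps)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix distinct $u,v>0$, and let $U=L\delta u$, $V=L\delta v$, and $U'=U+\delta$. We first show that
\begin{equation}\label{eq:ratiobound}
\E[D(U)/D(V)]\le\e^{L(\Psi(-v)-\Psi(-u)+o(1))}.
\end{equation}
All $P_k(-U)$ and $F_k$ are positive, and \eqref{eq:one} holds for matrices of every order $N$ with the same $a$. Its left side is positive, so $\delta\sum_{k\ge0}P_k(-U)F_k(U')\le1$. If $U<V$, the left side tends to zero as $N\to\infty$ with $a,U,V$ fixed. Indeed, the empirical law of the $x_i/N$ tends to the Marchenko--Pastur law on $[0,4]$, for which $1/x$ is not integrable, and so $\sum_i(x_i+V)^{-1}\to\infty$. Thus, for $U<V$,
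\[
\E[D(U)/D(V)]=(V-U)\sum_{k\ge n}P_k(-U)F_k(V).
\]
By \eqref{eq:F}, $F_k(V)/F_k(U')$ is the mean of $\e^{(U'-V)\xi}$ under a probability measure that increases stochastically with $k$. It therefore increases with $k$ if $U'>V$ and decreases if $U'<V$. In both cases we obtain, for large $n$,
\[
\E[D(U)/D(V)]\le\mathbf 1_{u>v}+L|u-v|\,F_n(V)/F_n(U').
\]
Substituting $1-y=b\delta$ in \eqref{eq:F} and using Laplace's method,
\[
\e^{a-V}F_n(V)=\int_0^{1/\delta}(1-b\delta)^n\e^{ab\delta-Lv/b}\,\frac{db}b=\e^{L(\Psi(-v)+o(1))},
\]
locally uniformly in $v>0$. Here the integrand is at most $\e^{L\psi(b)}/b$, with $s=-v$, and agrees with this bound up to a factor $\e^{o(L)}$ for bounded $b$. Since $V,U'=o(L)$, \eqref{eq:ratiobound} follows.

Next, fix $m$ and $\eps>0$. Choose distinct $u_1,\dots,u_m$ slightly above $u$ and $v_1,\dots,v_m$ slightly below $v$. Expanding the numerator of \eqref{eq:multi} and using \eqref{eq:ratiobound} gives
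\[
\E[(D(U)/D(V))^m]\le\e^{mL(\Psi(-v)-\Psi(-u)+\eps/2)}
\]
for large $n$. As $m$ is arbitrary, the event $L^{-1}\log(D(U)/D(V))>\Psi(-v)-\Psi(-u)+\eps$ is negligible. Exchanging $u$ and $v$ gives the opposite bound. By a diagonal argument, there are negligible events outside of which
\[
\Psi_n(\sigma):=\frac1L\sum_i\log\frac{s_i+1}{s_i-\sigma}\longrightarrow\Psi(\sigma)-\Psi(-1)
\]
for every rational $\sigma<0$, uniformly over outcomes.

Take any sequence of such outcomes with $s_1\ge s$, along a subsequence of $n$. By convexity, $\Psi_n'(-1)\le2\Psi_n(-\frac12)$ is bounded. Hence $\Psi_n'(\sigma)=L^{-1}\sum_i(s_i-\sigma)^{-1}$ is locally uniformly bounded on $\C\setminus[s,\infty)$. By Vitali's theorem, $\Psi_n$ converges there to an analytic continuation of $\Psi-\Psi(-1)$. This proves (ii). It also proves (i), since $\Psi$ has no analytic continuation through $s_*(d)$.
\end{proof}

\section{Singular values at many points}\label{sec:many}
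We now show that the deviations permitted by Theorem~\ref{thm:upper} do occur. By unitary invariance, we may replace $G$ with its Schur form $T$ from (G3).

\subsection{Probing the resolvent with a random vector}
Let $w$ be a centered complex Gaussian vector with covariance $I/n$, independent of $T$, and let
\[
X(z)=\delta\,(1+\|R(z)w\|^2).
\]
Given $T$, the variable $L(X(z)-\delta)$ is a sum of independent exponential variables with means $1/s_i(z)$. Its unconditional law is also explicit.

\begin{lemma}\label{lem:annealed}
For fixed $0<b<d=d(z)$, we have $\P(X(z)>1/b)=\e^{-L((d-b)^2/2+o(1))}$.
\end{lemma}
\begin{proof}
We have $\E\e^{-V\|R(z)w\|^2}=\E[D(0)/D(V)]$ and $P_k(0)=\sum_{j\le k}a^j/j!$. By \eqref{eq:F}, \eqref{eq:one}, and uniqueness of Laplace transforms,
\[
\P(\|R(z)w\|^2>\xi)=(1-y)\e^{-ay}\sum_{k<n}P_k(0)y^k=\sum_{j<n}\e^{-ay}\frac{(ay)^j}{j!}(1-y^{n-j}).
\]
Take $y=1-b\delta$, and let $N$ be Poisson with mean $ay=n(1+(d-b+o(1))\delta)$. The last sum lies between $(1-\e^{-b})\P(N\le n-1/\delta)$ and $\P(N\le n)$. Since $1/\delta=o(n\delta)$, the standard moderate deviation estimate for $N$ gives the result.
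\end{proof}

To compare different points, we use the recursion that Bourgade and Dubach \cite{BD} applied to eigenvectors. With $v=R(z)w$, set
\[
g_j=\sqrt n\,\frac{w_j+\sum_{k>j}T_{jk}v_k}{(1+\sum_{k>j}|v_k|^2)^{1/2}}.
\]
Given the eigenvalues and the rows of $[T\ w]$ below row $j$, the variable $g_j$ is a standard complex Gaussian. So the $g_j$ are independent of each other and of the eigenvalues, and back substitution yields
\begin{equation}\label{eq:product}
X(z)=\delta\prod_j\Bigl(1+\frac{|g_j|^2}{n|z-\lambda_j|^2}\Bigr).
\end{equation}
If $\chi\ge0$, $|m|\ge1$, and $|m|\chi\le\frac12$, then $\E(1+\chi|g_1|^2)^m\le1+m\chi+2m^2\chi^2$. For $m>0$ this follows from the bound $(1-m\chi)^{-1}$, and for $m<0$ from Taylor's theorem. For a function $\chi$ obeying the same conditions, (G1) now gives
\begin{equation}\label{eq:moment}
\E\prod_j(1+\chi(\lambda_j)|g_j|^2)^m\le\exp\int(m\chi+2m^2\chi^2)\,\omega .
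\end{equation}
Let $\widetilde X(z)$ be obtained from \eqref{eq:product} by replacing the product over $|\lambda_j-z|>L\delta$ with the constant $\exp\int_{|\lambda-z|>L\delta}\omega(\lambda)/(n|z-\lambda|^2)$.

\begin{lemma}\label{lem:local}
We have $\P(|\log(X(z)/\widetilde X(z))|>L^{-1/4})=O(\e^{-L^{5/4}})$. Moreover, if $|z-z'|>2L\delta$ and the two points are probed with independent vectors $w,w'$, then for every $x$,
\begin{equation}\label{eq:negative}
\P(\widetilde X(z)>x,\ \widetilde X(z')>x)\le\P(\widetilde X(z)>x)\,\P(\widetilde X(z')>x).
\end{equation}
\end{lemma}
\begin{proof}
For $\chi(\lambda)=\mathbf 1_{|\lambda-z|>L\delta}/(n|z-\lambda|^2)$, both $\chi$ and $\int\chi^2\omega$ are at most $L^{-3}$. The first claim follows from \eqref{eq:moment} with $m=\pm L^{3/2}$ and Markov's inequality.

For the second, let $g_j'$ be the variables for $(z',w')$. Put $\hat g_j=g_j$ if $|\lambda_j-z|\le L\delta$, and $\hat g_j=g_j'$ otherwise. Given the eigenvalues and the rows of $[T\ w\ w']$ below row $j$, the variable $\hat g_j$ is a standard complex Gaussian. Thus the $\hat g_j$ are independent given the eigenvalues. As $\widetilde X(z)$ and $\widetilde X(z')$ use disjoint sets of them, the two events are conditionally independent. Their conditional probabilities are increasing functions of the eigenvalue configurations in two disjoint disks, because each factor in \eqref{eq:product} is at least one. Now apply (G2).
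\end{proof}

\subsection{Existence of exceptional points}
The next proof weights each point by the conditional probability that its probe is large. This is related to the tilting by spherical integrals of Guionnet and Husson \cite{GH}, which we combine with \eqref{eq:negative} and a second moment argument.

\begin{theorem}\label{thm:lower}
Fix $d>0$ and $0<s<s_*(d)$. Let $z_1,\dots,z_N$ be deterministic points with $d(z_i)=d$ and mutual distances exceeding $2L\delta$. If $\liminf L^{-1}\log N>J(d,s)$, then w.h.p.\ $\min_is_1(z_i)<s$.
\end{theorem}
\begin{proof}
Choose $s_0\in(0,s)$ and $\eps>0$ such that $N\ge\e^{L(J(d,s_0)+2\eps)}$ for large $n$. Let $p_0$ be the smaller critical point for $(d,s_0)$, and put $Y_i=\P(\widetilde X(z_i)>1/p_0\mid T)$. By Lemmas~\ref{lem:annealed} and~\ref{lem:local},
\[
\bar Y:=\E Y_i=\e^{-L((d-p_0)^2/2+o(1))},\qquad\E[Y_iY_j]\le\bar Y^2\quad(i\ne j).
\]
Let $W(\sigma)=\sigma/p_0-\Psi(\sigma)+\Psi(0)$. For fixed $\sigma\in[0,s_*(d)]$ and $\eps'>0$, we claim that outside a negligible event,
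\begin{equation}\label{eq:quenched}
s_1(z_i)\ge\sigma\quad\Longrightarrow\quad Y_i\le\e^{-L(W(\sigma)-\eps')}.
\end{equation}
This is trivial if $\sigma=0$. Otherwise take $\sigma'$ slightly below $\sigma$. When $s_1(z_i)\ge\sigma$,
\[
\E[\e^{L\sigma'X(z_i)}\mid T]=\e^{L\sigma'\delta}\prod_k(1-\sigma'/s_k(z_i))^{-1},
\]
so Chernoff's inequality and Theorem~\ref{thm:bulk}(ii) give the required bound for $\P(X(z_i)>1/p_0-o(1)\mid T)$. It transfers to $\widetilde X$, because the conditional probability of the exceptional event in Lemma~\ref{lem:local} is at most $\e^{-L^{5/4}/2}$ outside a negligible event.

By \eqref{eq:J}, the function $J(d,\sigma)+W(\sigma)$ has derivative $1/p_0-1/p$, where $p$ is the smaller critical point for $(d,\sigma)$. Its unique minimizer on $[0,s_*(d)]$ is therefore $s_0$, and
\[
J(d,s_0)+W(s_0)=\tfrac12d^2-dp_0+\tfrac12p_0^2=\tfrac12(d-p_0)^2 .
\]
Take a partition $0=\sigma_0<\dots<\sigma_k=s_*(d)<\sigma_{k+1}=\infty$, and set $J(d,\infty)=0$. By \eqref{eq:quenched} and Theorem~\ref{thm:upper},
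\[
\E[Y_i;\ \sigma_l\le s_1(z_i)<\sigma_{l+1}]\le\e^{-L(W(\sigma_l)+J(d,\sigma_{l+1})-o(1))}.
\]
Using a sufficiently fine partition, we see that $\E[Y_i;\ |s_1(z_i)-s_0|>c]=o(\bar Y)$ for every fixed $c>0$. Choose $c<\min(s_0,s-s_0)$ with $W(s_0-c)>W(s_0)-\eps$, and define
\[
Z=\sum_iY_i\,\mathbf 1\{s_1(z_i)<s,\ Y_i\le\e^{-L(W(s_0)-\eps)}\}.
\]
Then $\E Z=(1-o(1))N\bar Y$, by \eqref{eq:quenched} with $\sigma=s_0-c$. Moreover,
\[
\E Z^2\le N^2\bar Y^2+N\bar Y\e^{-L(W(s_0)-\eps)}=N^2\bar Y^2\bigl(1+N^{-1}\e^{L(J(d,s_0)+\eps+o(1))}\bigr).
\]
Hence $\P(Z>0)\ge(\E Z)^2/\E Z^2\to1$.
\end{proof}

\subsection{The resolvent near an eigenvalue}
When $\eta=0$, the Kreiss constant involves points arbitrarily close to the spectrum, where Theorem~\ref{thm:upper} is not sufficient. We therefore divide out the nearby poles. Let $B_\zeta$ be the disk of radius $\delta/10$ about $\zeta$, and define on it the holomorphic function
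\[
\Phi_\zeta(z)=\delta^{3/2}R(z)\prod_{\lambda_j\in B_\zeta}\frac{z-\lambda_j}\delta .
\]

\begin{lemma}\label{lem:near}
For each $M'$ there is a constant $C_0$ such that, if $1\le d(\zeta)\le M'$ and $n$ is large, then with probability at least $1-\e^{-2L}$,
\[
\|\Phi_\zeta(z)\|\le C_0\quad\text{and}\quad\|\Phi_\zeta'(z)\|\le C_0/\delta\qquad\text{for all }|z-\zeta|\le\delta/80.
\]
\end{lemma}
\begin{proof}
Let $|z-\zeta|\le\delta/20$ and $\chi(\lambda)=n^{-1}\min(|z-\lambda|^{-2},400\delta^{-2})$. By \eqref{eq:product},
\[
\|\Phi_\zeta(z)w\|^2\le\delta^3\prod_j(1+\chi(\lambda_j)|g_j|^2),
\]
since an eigenvalue in $B_\zeta$ contributes the factor $|z-\lambda_j|^2/\delta^2+|g_j|^2/L$. We have $\int\chi^2\omega=O(1/L)$. The unit disk contributes at most $\log(|z|^2/(|z|^2-1))=\log(1/\delta)+O(1)$ to $\int\chi\omega$. On any circle $|\lambda|=r\ge1$, the angular integral of $n\chi$ is $O(1/\delta)$. So by \eqref{eq:intensity}, the exterior contributes $O(\delta^{-1}n^{-1/2})=o(1)$.

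With $m=L/800$, \eqref{eq:moment} now gives $\E\|\Phi_\zeta(z)w\|^{2m}\le(C\delta^2)^m$. Projecting $w$ onto a top right singular vector gives
\[
\E[\|\Phi_\zeta(z)w\|^{2m}\mid T]\ge\|\Phi_\zeta(z)\|^{2m}\,\frac{\Gamma(m+1)}{n^m}\ge\|\Phi_\zeta(z)\|^{2m}\Bigl(\frac{\delta^2}{800\e}\Bigr)^m .
\]
Hence $\E\|\Phi_\zeta(z)\|^{2m}\le C_1^m$ for a constant $C_1$. By subharmonicity, the maximum of $\|\Phi_\zeta\|^{2m}$ on $|z-\zeta|\le\delta/40$ is at most four times its mean on $|z-\zeta|\le\delta/20$. Markov's inequality and Cauchy's estimate finish the proof.
\end{proof}

\section{Discrete-time Kreiss constants and their sets of angles}\label{sec:disc}
We now prove Theorem~\ref{thm:angles} and the discrete-time case of Theorem~\ref{thm:kreiss}. Let $\delta=\nu+2\eta$ with $\nu$ as in \eqref{eq:disc}, so that $\kappa_n=(\log n)/L$. Passing to subsequences, we may assume that $\kappa_n\to\kappa$. Then
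\begin{equation}\label{eq:count}
\delta^{-1}=\e^{L(\kappa/2+o(1))}.
\end{equation}
By (G4), $r_0:=\rho(G)/(1-\eta)=1+(\frac12+o(1))\delta$. For $z=r_0r\e^{\ii\theta}$ with $r>1$,
\begin{equation}\label{eq:h}
h(r,\theta)=\frac{\smin(zI-G)}{|z|-r_0}=\frac{2\sqrt{s_1(z)}}{d(z)-1+o(1)}\,\sqrt\delta,
\end{equation}
where the $o(1)$ is uniform for bounded $d(z)$. By Lemma~\ref{lem:far}, w.h.p.\ $h\ge3\sqrt\delta$ wherever $d(z)\ge M$.

\subsection{Upper bounds for $\K(A)$ and $\mu(\Hs(\gamma))$}\label{sec:up}
Fix $t\in[1,2)$, and let $\eps_n\to0$ sufficiently slowly. Cover the annulus $1-\eps_n\le d(z)\le M$ by $O(L^2/\delta)$ disks of radius $\delta/L$ centered in it. Call the disk about $\zeta$ \emph{marked} if it contains a point where $s_1\le t^2(d(\zeta)-1)^2/4+\eps_n$. By \eqref{eq:h}, w.h.p.\ every $z$ at which $h\le t\sqrt\delta$ lies in a marked disk. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:var}, the disk about $\zeta$ is marked with probability at most
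\begin{equation}\label{eq:marked}
\e^{-L(j_t(\max\{d(\zeta),1\})-o(1))}\le\e^{-L(\beta(t)/2-o(1))}.
\end{equation}
Each disk subtends an angle $O(\delta/L)$, so Markov's inequality gives, w.h.p.,
\begin{equation}\label{eq:muupper}
\mu(\Hs(t\sqrt\delta))\le\e^{-L(\beta(t)/2-o(1))}.
\end{equation}
If $\beta(t)>\kappa$, then by \eqref{eq:count} w.h.p.\ no disk is marked. For $\kappa<1$, letting $t\uparrow t_\star$ proves
\begin{equation}\label{eq:Kupper}
\sqrt\delta\,\K(A)\le1/t_\star+o(1).
\end{equation}

\subsection{The upper bound in the critical case}\label{sec:crit}
Let $\kappa=1$, so that $t_\star=1$, and put $f(z)=\sqrt\delta\,(|z|-r_0)\|R(z)\|$. We must show that $\sup_{|z|>r_0}f\le1+o(1)$. Fix a small $\eps>0$. By Lemma~\ref{lem:var}, $j_1>\frac12$ on $(1,M]$. So the first bound in \eqref{eq:marked}, with $t=1$, shows that w.h.p.
\begin{equation}\label{eq:outer}
f(z)\le1\qquad\text{whenever }|z|-r_0\ge\eps^3\delta .
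\end{equation}
Place $O(1/\delta)$ points $\zeta$ on the circle $|\zeta|=1+\delta/2$, with spacing at most $\delta/400$. On each $B_\zeta$ we have $d(\lambda)\ge0.8-o(1)$. By (G1), $B_\zeta$ contains more than one eigenvalue with probability at most $\e^{-L(0.64-o(1))}$. By \eqref{eq:count}, w.h.p.\ every $B_\zeta$ contains at most one eigenvalue and satisfies the conclusion of Lemma~\ref{lem:near}.

Now let $0<|z|-r_0<\eps^3\delta$, and choose $\zeta$ with $|z-\zeta|\le\delta/200$. If $B_\zeta$ contains no eigenvalue, then $f(z)\le C_0\eps^3$. If it contains the eigenvalue $\lambda$, then
\[
f(z)=\frac{|z|-r_0}{|z-\lambda|}\,\|\Phi_\zeta(z)\|\le\|\Phi_\zeta(z)\|,
\]
because $|\lambda|\le r_0$. When $|z-\lambda|\ge\eps^2\delta$, the equality gives $f(z)\le C_0\eps$. Otherwise let $z'=z+\eps\delta z/|z|$, so that $|z'|-r_0\ge\eps\delta$ and $|z'-\lambda|\le(\eps+\eps^2)\delta$. Then \eqref{eq:outer} gives
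\[
f(z)\le\|\Phi_\zeta(z')\|+C_0\eps\le(1+\eps)f(z')+C_0\eps\le1+(1+C_0)\eps .
\]
Since $C_0$ does not depend on $\eps$, \eqref{eq:Kupper} also holds for $\kappa=1$. Part (i) of Theorem~\ref{thm:angles} follows from \eqref{eq:Kupper}.

\subsection{Matching lower bounds}\label{sec:low}
First let $t>2$, and fix $s\in(4,t^2)$. Since $s_*(3)=4$, we may apply Theorem~\ref{thm:bulk}(i) on a $1/n$-net of the circle $d(z)=3$. By Lipschitz continuity of $\smin$, w.h.p.\ $s_1\le s+o(1)$ on the whole circle. Then \eqref{eq:h} gives $h<t\sqrt\delta$ there, which proves part (iii).

Next let $t_\star<t<2$, so that $\beta(t)<\kappa$. Fix $\eps>0$ with $\beta(t)/2+\eps<\kappa/2$, and let $N=\lceil\e^{L(\beta(t)/2+\eps)}\rceil$. Take $d=d_t$, and take $s$ slightly below $t^2(d-1)^2/4$, so that $J(d,s)<\beta(t)/2+\eps$. By \eqref{eq:h}, the open set
\[
\mathcal S=\{\theta:s_1(\sqrt{1+d\delta}\,\e^{\ii\theta})<s\}
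\]
is w.h.p.\ contained in $\Hs(t\sqrt\delta)$. By \eqref{eq:count}, $NL\delta\to0$. So Theorem~\ref{thm:lower} shows that $\mathcal S$ contains one of the angles $\theta+3jL\delta$, $1\le j\le N$, with probability $1-o(1)$. This probability does not depend on $\theta$. By Fubini's theorem, the union of the $N$ translates $\mathcal S-3jL\delta$ has expected measure $2\pi-o(1)$, and hence $\mu(\mathcal S)\ge\pi/N$ w.h.p. As $\eps$ is arbitrary and $L\sim(\log n)/\kappa$, this and \eqref{eq:muupper} give the measure in part (ii).

To count components, cut the circle into $k=\lfloor1/(NL\delta)\rfloor$ equal arcs. Each arc meets $\Hs(t\sqrt\delta)$ with probability $1-o(1)$. By rotation invariance, each endpoint lies in that set with probability $\E\mu(\Hs(t\sqrt\delta))/(2\pi)=o(1)$. Thus w.h.p.\ at least $k/2$ of the arcs contain an entire component, and \eqref{eq:count} completes part (ii).

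Finally, parts (ii) and (iii) give $\K(A)^{-1}\le(t_\star+o(1))\sqrt\delta$. Together with \eqref{eq:Kupper}, this proves \eqref{eq:main} in discrete time. \qed

\begin{remark}
Let $\eta=0$, and fix $t\in(1,2)$ and $\eps>0$. By Theorem~\ref{thm:angles}, a sample of $n^{\beta(t)/2+\eps}$ independent uniform angles w.h.p.\ meets $\Hs(t\sqrt\delta)$. By rotation invariance and a union bound, any $n^{\beta(t)/2-\eps}$ angles chosen independently of $A$ w.h.p.\ miss it. So one ray estimates $\K(A)$ within a factor $2+o(1)$, while factors close to $1$ require nearly $\sqrt n$ such rays. This is not a lower bound for the algorithm of \cite{Mit21}, which samples adaptively and also uses local optimization.
\end{remark}

\section{Adapting the proof for continuous-time Kreiss constants}\label{sec:cont}
For \eqref{eq:cont} we have $\kappa_n=(\log n)/(2L)$, and \eqref{eq:count} is replaced by
\[
\delta^{-1/2}=\e^{L(\kappa/2+o(1))}.
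\]
By (G4), $r_0:=\alpha(G)+\eta$ again equals $1+(\frac12+o(1))\delta$. Now $\sqrt\delta\,\K(A)$ is the supremum of $f(z)=\sqrt\delta\,(\Re z-r_0)\|R(z)\|$ over $\Re z>r_0$. Three changes to \S\ref{sec:disc} are needed.

In \S\ref{sec:up}, we use $\Re z-r_0\le|z|-r_0$ and cover only the part of the annulus with $\Re z\ge1$. This part lies in a rectangle with sides $O(\delta)$ and $O(\sqrt\delta)$, so $O(L^2\delta^{-1/2})$ disks suffice. Then \eqref{eq:marked} gives \eqref{eq:Kupper} for $\kappa<1$. For $\kappa=1$ it gives \eqref{eq:outer} with $\Re z$ in place of $|z|$.

In \S\ref{sec:crit}, Lemma~\ref{lem:far} lets us restrict attention to $d(z)\le M$. We place $O(\delta^{-1/2})$ points $\zeta$ on the segment $\Re\zeta=1+\delta/2$, $d(\zeta)\le M+1$, and we take $z'=z+\eps\delta$. Every eigenvalue satisfies $|z-\lambda|\ge\Re z-r_0$, so the same estimates hold with $\Re z$ in place of $|z|$.

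In \S\ref{sec:low}, for $t>2$ we use the single point $z=\sqrt{1+3\delta}$. For $t_\star<t<2$ we apply Theorem~\ref{thm:lower} at the angles $3jL\delta$, $1\le j\le N$, with the same $d$, $s$, and $N$. These angles are now $o(\sqrt\delta)$, so $\Re z=|z|-o(\delta)$ at the corresponding points. In both cases $\K(A)^{-1}\le t\sqrt\delta$ w.h.p., which completes the proof of Theorem~\ref{thm:kreiss}. \qed

\section{Concluding remarks}\label{sec:end}
For complex Gaussian matrices, the prediction $(8\eta)^{-1/2}$ from the limiting operator is asymptotically correct only when the margin $\eta\to0$ is much larger than $\sqrt{\log n/n}$. For smaller margins the Kreiss constant is determined by rare directions, and it grows at most like $(n/\log n)^{1/4}$. In discrete time, the zero set of the certificate function then has polynomially many components and polynomially small measure at each level $t\sqrt\delta$ with $t_\star<t<2$. This is consistent with the small Kreiss constants and large evaluation counts reported for the random examples in \cite{Mit21}.

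Our proofs use exact formulas for the complex Ginibre ensemble, and we do not treat real or non-Gaussian entries. The transient peak also remains to be determined. For $A=G/\rho(G)$, Theorem~\ref{thm:kreiss} gives $\sup_k\|A^k\|\ge(1-o(1))(n/\log n)^{1/4}$, and it would be interesting to know whether this bound is sharp up to a constant factor.

\end{document}
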